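# Best-Response Learning Against Opponents That Never Settle Down

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study learning in an unknown episodic stochastic game against opponents whose policies keep changing at a fixed speed. The speed is at most an inverse polynomial in the size of the game, but it does not decay with time. Regret over $K$ episodes is measured against the best fixed Markov policy in hindsight, and must be polynomial in the size of the game. We determine the optimal exponent of $K$ in twelve settings. If every state is visited with inverse-polynomial probability whatever the players do, the exponent is $1/2$. This holds even against adaptive opponents, provided their actions are seen. If every state can merely be reached with such probability, the exponent is $2/3$ against oblivious opponents. In all the remaining settings it is $1$. Thus sublinear regret does not require the opponents to converge, or even to slow down. The results are statistical: our algorithms do not run in polynomial time.*

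## 1. Introduction

The "AI Agenda" of multiagent learning asks for the best way to learn against a given class of opponents [13]. Weinberg and Rosenschein [16] pursued it for opponents whose policies have a limit. Their NSCP-learner builds an increasingly accurate model of the opponents and responds to that model. They closed by asking what can be done, and under what criterion, when the opponents never stop learning.

Suppose that an opponent may change its policy by $\eta$ after every episode, forever. Its total movement is then linear in time, and no model of it becomes accurate. One might therefore expect a permanent loss per episode.

We show that in large classes of games there is no such loss. We present NSDP-learner (Non-Stationary Drifting Policies), whose average regret tends to zero at a polynomial rate while $\eta$ stays fixed. It uses its model only to choose features for a regression. With features of order $k$, a model error $\theta$ causes a bias of order $\theta^k$.

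We also prove matching lower bounds. One of them concerns the "learning loop" of [16], in which the opponent reacts to the learner. An opponent that notices an inspection can erase the evidence of an opportunity by one small move. This turns sublinear regret into linear regret.

### 1.1. Regret in Multiagent Environments

Against unrestricted opponents, regret must be linear in $K$ or exponential in the length of an episode [10, 14]. Liu, Wang and Jin [10] obtain $\sqrt K$ regret when the opponent reveals its entire policy after each episode. Other work weakens the benchmark to a minimax value [9, 14].

A second line of work restricts the changes. Radanovic et al. [11] obtain sublinear regret against revealed policies whose speed decays polynomially in $K$. Wei and Luo [15] obtain dynamic regret of order $\sqrt K+V^{1/3}K^{2/3}$ for total variation $V$. Jin et al. [8] obtain regret $\sqrt K+C$, where $C$ is the total deviation from a fixed transition kernel. At a fixed speed, all three bounds are linear in $K$. Schlisselberg, Lancewicki and Mansour [12] allow arbitrary changes at a few steps of the episode, at a cost exponential in the number of those steps.

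To our knowledge, ours are the first bounds that are sublinear in $K$ and polynomial in the size of the game when an unrevealed policy moves at a fixed speed at every state.

Several ingredients are borrowed. We use the linear bandit estimator of [7], a bonus as in [3], random probes within blocks as in [2], and the known-state technique of R-max [6]. Our features resemble the conditioned occupancy measures of [12]. Parity constructions appear in [1]. The exponents $1/2$, $2/3$ and $1$ also arise in partial monitoring [4].

## 2. Framework and Definitions

We group all the other agents into one opponent. Their payoffs are arbitrary.

**Definition 1** *An* episodic stochastic game *has $S$ states, divided into $H$ layers, with one state in the first layer. The learner has $A$ actions and the opponent has $B$, where $S,A,B\ge2$. Actions $(a,b)$ at state $s$ give the learner a loss $\kappa(s,a,b)\ge0$ and lead to the next layer according to $P(\cdot|s,a,b)$. The maxima of $\kappa$ over the layers sum to at most $1$.*

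The learner knows the state and action sets and the number $K\ge2$ of episodes, but not $P$ or $\kappa$. It observes the states and its own losses. The opponent's actions are either *seen* or *hidden*.

**Definition 2** *In episode $t$ the opponent uses a* strategy rule *$\nu_t$, which assigns a distribution over its actions to each state. The learner draws $\pi_t$ from the set $\Pi$ of maps from states to actions. Let $\ell_t(\pi)$ be the expected loss of $\pi$ against $\nu_t$. The* regret *is*

$$\mathrm{Reg}=E\Big[\sum_{t=1}^K\ell_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^K\ell_t(\pi)\Big].$$

The rules $\nu_t$ are never revealed. Randomized Markov policies are mixtures of members of $\Pi$, so including them does not change the minimum.

**Definition 3** *The opponent has* speed *$\eta\in(0,1]$ if $\|\nu_{t+1}(s)-\nu_t(s)\|_1\le\eta$ for all $s,t$. It is* oblivious *if its rules are fixed in advance. It is* adaptive *if $\nu_t$ may depend on all earlier episodes and on private randomness.*

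**Definition 4** *A game has* size *$D$ if $SAB\le D$. Such a game is* recurrent *if every state is visited with probability at least $1/D$ under every pair $(\pi,\nu)$. It is* communicating *if, for every $\nu$ and every state, some $\pi$ visits that state with probability at least $1/D$.*

**Definition 5** *In a given setting, $\beta$ is* attainable with constant $c$ *if, for all $D$ and $K$, some learner has $\mathrm{Reg}\le D^cK^\beta$ in all games of size $D$ against all opponents of speed $D^{-c}$. The* regret exponent *is the infimum of the $\beta$ that are attainable with some constant.*

The permitted speed does not depend on $K$. The polynomial dependence on $D$ is essential to the question, since treating $\Pi$ as a set of bandit arms always gives $\sqrt K$ regret with an exponential factor.

**Theorem 1** *The regret exponents are as follows.*

| Games | Oblivious, seen or hidden | Adaptive, seen | Adaptive, hidden |
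|---|---|---|---|
| Recurrent | $1/2$ | $1/2$ | $1$ |
| Communicating | $2/3$ | $1$ | $1$ |
| Arbitrary | $1$ | $1$ | $1$ |

*Where the exponent is $1/2$, the best constant with which $1/2+\alpha$ is attainable is $\Theta(1/\alpha)$ as $\alpha\to0$.*

Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 3. NSDP: A Best-Response Algorithm for Policies without a Limit

### 3.1. Single-Agent Tools

Let $p$ be a distribution with full support on a finite set of policies. Let $f$ map these policies to $[0,1]$, and let $\phi$ map them to $\mathbb R^R$. The *error* of the features $\phi$ is

$$\xi=\min_w\max_\pi|f(\pi)-\langle w,\phi(\pi)\rangle|\le1.$$

Draw $\pi'\sim p$ and observe $Y\in[0,1]$ with conditional mean $f(\pi')$. With $\Sigma=E_p[\phi\phi^\top]$ and $\Sigma^+$ its pseudoinverse, put

$$v(\pi)=\phi(\pi)^\top\Sigma^+\phi(\pi),\qquad X(\pi)=\phi(\pi)^\top\Sigma^+\phi(\pi')\,Y.$$

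Given $\lambda>0$, let $\bar X$ be $X$ clipped to $[-1/(2\lambda),1/(2\lambda)]$. Define the *estimate*

$$g(\pi)=\begin{cases}\bar X(\pi)-5\lambda v(\pi)&\text{if }\lambda\le1\text{ and }\lambda^2v(\pi)\le1/25,\\0&\text{otherwise.}\end{cases}$$

**Lemma 1** *With $e=\xi+\xi^2/\lambda$ and $W=25R$, the estimate satisfies*

$$|\lambda g|\le1,\qquad E[g+\lambda g^2]\le f+e,\qquad \langle p,E[g-\lambda g^2]\rangle\ge\langle p,f\rangle-e-\lambda W.\tag{1}$$

*The first two inequalities hold for each policy.*

**Proof:** The case $\lambda>1$ is trivial, so let $\lambda\le1$. We have $EX^2\le v$ and $\langle p,v\rangle\le R$. Full support puts every $\phi(\pi)$ in the range of $\Sigma$. Cauchy–Schwarz therefore gives

$$|EX-f|\le\xi+\xi\sqrt v\le e+\lambda v/2.$$

Since $|X-\bar X|\le\lambda X^2/2$, it follows that $|E\bar X-f|\le e+\lambda v$.

If $\lambda^2v\le1/25$, then $|\lambda g|\le1/2+1/5$ and $Eg^2\le2v+50\lambda^2v^2\le4v$. Hence $E[g+\lambda g^2]\le f+e$ and $E[g-\lambda g^2]\ge f-e-10\lambda v$. Otherwise $g=0$ and $0\le f\le25\lambda v$. Averaging over $p$ completes the proof. ∎

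**Lemma 2** *Over at most $K$ rounds, let $p_i(\pi)\propto\exp(-\lambda\sum_{j<i}g_j(\pi))$ on $\Pi$. Suppose that $g_i$ satisfies (1) conditionally on the past, with $p_i,f_i,e_i$ determined by the past. Then*

$$E\Big[\sum_i\langle p_i,f_i\rangle-\min_\pi\sum_if_i(\pi)\Big]\le\frac{2\ln|\Pi|}{\lambda}+\lambda WK+2E\sum_ie_i.$$

**Proof:** We use $\exp(x)\le1+x+x^2$ for $|x|\le1$. Applied to the sum of the weights, it gives

$$\sum_i\langle p_i,g_i-\lambda g_i^2\rangle\le\min_\pi\sum_ig_i(\pi)+\frac{\ln|\Pi|}\lambda.$$

It also shows that $\exp(\lambda\sum_i(g_i(\pi)-f_i(\pi)-e_i))$ is a supermartingale for each $\pi$. Summing over $\pi$ and using Jensen's inequality,

$$E\max_\pi\sum_i(g_i(\pi)-f_i(\pi)-e_i)\le\frac{\ln|\Pi|}\lambda.$$

Combine these two bounds with the last inequality of (1). ∎

### 3.2. Features from a Coarse Model

A *pair* is $z=(s,a)$, and an *edge* is $(z,s')$ with $s'$ in the next layer. A *kernel* $Q$ gives nonnegative weights to edges, with total weight at most $1$ out of each pair. Missing weight ends the episode.

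Fix $k\ge1$. For a pair $z$ and a set $T$ of fewer than $k$ edges, define

$$\phi^Q_{T,z}(\pi)=\sum_\gamma\ \prod_{u\in\gamma\setminus T}Q(u).$$

The sum is over paths $\gamma$ from the initial state to $z$ that agree with $\pi$ and contain $T$. There are at most $SA(S^2A+1)^{k-1}\le D^{2k}$ features.

**Lemma 3** *Let $f(\pi)$ be the expected loss of $\pi$ under a kernel $P'$ and losses $\kappa'(z)$, normalized as in Definition 1. Suppose that $\|P'(\cdot|z)-Q(\cdot|z)\|_1\le\theta$ at every pair used by the policies under consideration. Then $\phi^Q$ has error at most $(H\theta)^k$. If $k\ge H$, the error is zero for every $Q$.*

**Proof:** Write $P'=Q+\Delta$ and expand the product along each path. The terms with fewer than $k$ factors $\Delta$ sum to

$$\sum_{T,z}\phi^Q_{T,z}(\pi)\,\kappa'(z)\prod_{u\in T}\Delta(u),$$

which is linear in the features.

Group the remaining terms by the layers of their first $k$ factors $\Delta$. Each group is a product of matrices applied to the true loss-to-go, a vector with entries in $[0,1]$. In the maximum row-sum norm, $k$ of these matrices have norm at most $\theta$, and the others have norm at most $1$. There are $\binom{H-1}{k}\le H^k$ groups, and none if $k\ge H$. ∎

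Fix $\alpha\in(0,1/2]$ and set

$$M=D^{1/\alpha},\quad\theta=1/M,\quad N=\lceil M^5\rceil,\quad k=\Big\lceil\frac{\alpha\ln K}{\ln D}\Big\rceil,\quad R=D^{2k}.$$

Then $M\ge D^2\ge64$, $\sqrt R\le DK^\alpha$, and $(H\theta)^k\le D^{-k/(2\alpha)}\le K^{-1/2}$. Note that the required accuracy $\theta$ is independent of $K$.

Suppose that in each round the model is $\theta$-accurate except with probability $K^{-2}$. Then $Ee_i\le2K^{-1/2}+2/(\lambda K)$. Since $\ln|\Pi|\le D$, the bound of Lemma 2 is at most

$$\frac{2D+4}{\lambda}+\lambda WK+4\sqrt K.\tag{2}$$

If $k\ge H$, then (2) holds with no requirement on the model. When proving accuracy we may therefore assume $k<H$. In that case $\ln K\le H\ln M\le M$.

### 3.3. Modeling Policies without a Limit

We use two concentration facts.

**(F1)** Let $N$ outcomes from a set of at most $D$ values be drawn at successive stopping times. Their empirical distribution is within $\theta/3$, in $\ell_1$, of the average of their conditional laws. By the Azuma–Hoeffding inequality, this fails with probability at most $2D\exp(-2N\theta^2/(9D^2))\le\exp(-13M)$.

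**(F2)** Let $I_t$ be indicators with conditional means $q_t$. On a fixed interval, the event that $\sum I_t\le x$ and $\sum q_t\ge4x$ has probability at most $\exp(-x)$. Indeed, $\exp(\sum(q_t/2-I_t))$ is a supermartingale.

Each accuracy argument below uses these facts at most $3DK^2\le\exp(3M)$ times, always with $x\ge N$. Its failure probability is thus at most $K^{-2}$.

Our first class of opponents makes no assumption on the game.

**Definition 6** *Let $I_t(s)$ indicate a visit to $s$ in episode $t$, and let $q_t(s)$ be its probability under $(\pi_t,\nu_t)$. An adaptive opponent has* pace *$\eta$ if, for all $s,t$,*

$$\|\nu_{t+1}(s)-\nu_t(s)\|_1\le\eta\,(I_t(s)+q_t(s)).$$

Suppose that actions are seen. Call $(s,a,b)$ *known* if it occurred at least $N$ times before the current episode. Let $\hat P(\cdot|s,a,b)$ be the empirical distribution of its first $N$ successors. Let $\hat\nu_t(s)$ be the empirical distribution of the opponent's last $N$ actions at $s$. With sums over those $b$ for which $(s,a,b)$ is known, define

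$$Q_t(\cdot|s,a)=\sum_b\hat\nu_t(b|s)\hat P(\cdot|s,a,b),\qquad P'_t(\cdot|s,a)=\sum_b\nu_t(b|s)P(\cdot|s,a,b).$$

Thus $P'_t$ describes the true episode, stopped at its first unknown triple.

**Lemma 4** *Let $k<H$ and let the pace be $\eta\le M^{-7}$. With probability at least $1-K^{-2}$, we have $\|P'_t(\cdot|z)-Q_t(\cdot|z)\|_1\le\theta$ for all $t,z$.*

**Proof:** Apply (F1) to each triple and to each window of $N$ consecutive visits to a state. Apply (F2), with $x=N$, to each state and each interval.

If $s$ has had fewer than $N$ visits, both kernels vanish there. Otherwise, consider the interval from the oldest visit in the current window to episode $t-1$. It contains $N$ visits, so $\sum q_u(s)<4N$ on it. The opponent has therefore moved by at most $5N\eta\le\theta/3$ at $s$ during this interval. Hence $\|\hat\nu_t(s)-\nu_t(s)\|_1\le2\theta/3$. The error of $\hat P$ adds at most $\theta/3$. ∎

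### 3.4. NSDP-learner Skeleton

1. Let $p_1$ be uniform on $\Pi$, and set $\lambda=(RK)^{-1/2}$.
2. In each episode $t$:
   - (a) Compute the model $Q_t$ and its features.
   - (b) Draw $\pi_t\sim p_t$ and play it.
   - (c) Let $Y$ be the loss suffered before the first unknown triple, or the whole loss if there is none.
   - (d) Compute the estimate $g_t$ of Section 3.1.
   - (e) Set $p_{t+1}\propto p_t\exp(-\lambda g_t)$.

**Theorem 2** *In every game of size $D$ with seen actions, against every adaptive opponent of pace at most $D^{-7/\alpha}$, NSDP-learner has*

$$\mathrm{Reg}=O\big(D^2K^{1/2+\alpha}+D^{6/\alpha}\big).$$

**Proof:** Let $f_t(\pi)$ be the mean of $Y$ when $\pi$ is played in episode $t$. It is an expected loss under $P'_t$, and it is determined before $\pi_t$ is drawn. By Lemmas 1–4, the regret for the losses $f_t$ is at most (2) with $W=25R$. This is $O(D\sqrt{RK})$.

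We have $f_t\le\ell_t$. The learner's actual loss exceeds $Y$ only in episodes that meet an unknown triple. There are at most $DN=O(M^6)$ such episodes. ∎

### 3.5. Generalization to Hidden Actions and Communicating Games

Ordinary play may now leave parts of the model out of date, so the learner must inspect them deliberately.

**Theorem 3** *Let the opponent be oblivious, with speed at most $D^{-9/\alpha}$ and with seen or hidden actions. In games of size $D$, there are learners with regret*

*(a) $O(D^{8/\alpha}K^{1/2+\alpha})$ if the game is recurrent;*

*(b) $O(D^{8/\alpha}K^{2/3+\alpha})$ if the game is communicating.*

**Proof:** Divide time into blocks of $n=\lceil M^7\rceil+1$ episodes. A final partial block costs at most $n$. We apply Lemma 2 with one round per block, taking $f_i$ to be the average of $\ell_t$ over block $i$.

In a block with weights $p$, partition $\Pi$ into cells $C$. Select at most one cell, each with a probability $w_C>0$ specified below. If none is selected, play draws from $p$ and set $g=0$. If $C$ is selected, proceed as follows.

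1. Choose a uniformly random episode $J$ of the block as the *probe*. In it, play a draw from $p(\cdot|C)$ and record the loss $Y$.
2. Use the other $n-1$ episodes for an *inspection*, which ignores the probe. Let $Q(\cdot|z)$ be the empirical distribution of the first $N$ successors of $z$ in the inspection, or zero if there are fewer.
3. Form the estimate $g'$ on $C$ from $p(\cdot|C)$, $\phi^Q$, $Y$ and the parameter $\lambda'=\lambda/w_C$. Set $g=g'/w_C$ on $C$ and $g=0$ elsewhere.

Because the opponent is oblivious, the probe is independent of the inspection given $C$ and $J$. Lemma 1 thus applies to $g'$ conditionally on $C$, $J$ and $Q$, with $f=\ell_J$. For policies in $C$,

$$E[g\pm\lambda g^2]=E[g'\pm\lambda'g'^2\mid C\text{ is selected}].$$

Suppose that, for every selected cell, $Q$ is $\theta$-accurate on the pairs used by that cell except with probability $K^{-2}$. Averaging over $J$ and $Q$ then gives (1) for $g$ and $f_i$, with

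$$e_i=2K^{-1/2}+\frac2{\lambda K},\qquad W=25R\sum_C\frac{p(C)}{w_C}.$$

Within a block, the kernel induced by the opponent moves by at most $n\eta\le\theta/2$. By (F1), every pair with $N$ samples is therefore $\theta$-accurate throughout the block. It remains to collect the samples and to pay for doing so.

*(a)* For $z=(s,a)$, let $U_z=\{\pi:\pi(s)=a\}$ and $m(z)=p(U_z)$. Assign each $\pi$ to the cell $C_z$ of the pair $z=(s,\pi(s))$ with the smallest $m(z)$, breaking ties in a fixed order. For nonempty cells take $w_C=p(C)$. Then $W\le25RD$.

When $C_z$ is selected, call $z'$ *active* if $m(z')\ge m(z)$. Policies in $C_z$ use only active pairs. Let $r(z')$ be the probability that $z'$ is active. Every policy in $U_{z'}$ belongs to a cell that activates $z'$, and $p(C_z)\le m(z)$ for all $z$. Therefore

$$m(z')\le r(z')\le SA\,m(z').$$

In each inspection episode, choose a pair $z'$ uniformly. If it is active, then with probability $m(z')/r(z')$ play a draw from $p(\cdot|U_{z'})$. In all other cases play a draw from $p$. By recurrence, each active pair is visited with probability at least $D^{-3}$. Since $(n-1)D^{-3}\ge4N$, (F2) supplies its $N$ samples.

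This inspection costs nothing in expectation. Averaged over the selected cell, the conditioned draws contribute the measure

$$\frac1{SA}\sum_{z'}m(z')\,p(\cdot|U_{z'})=\frac pA,$$

and the other draws contribute the rest of $p$. The probe also has marginal law $p$. The opponent is oblivious, so the expected loss of the block is $n\langle p,f_i\rangle$. The regret is thus at most $n$ times (2), plus $n$. Take $\lambda=(RK)^{-1/2}$ and use $nD^2=O(M^8)$.

*(b)* Use the single cell $\Pi$, with $w_\Pi=K^{-1/3}$. Then $W=25RK^{1/3}$. Call a pair *unfinished* while it has fewer than $N$ samples. In each inspection episode, play a policy that maximizes the estimated probability of reaching an unfinished pair.

That probability depends only on finished pairs, so it is estimated within $H\theta\le1/(4D)$. While unfinished pairs remain, the chosen policy therefore reaches one with probability at least $1/(2D)$. This can happen at most $DN$ times, and $(n-1)/(2D)\ge4DN$. By (F2), all pairs are finished.

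The selected blocks cost at most $K^{2/3}$ in expectation. The regret is at most $n$ times (2), plus $n+K^{2/3}$. Take $\lambda=R^{-1/2}K^{-2/3}$. ∎

## 4. Examples of Opponents That Never Settle Down

The example opponent of [16] moves to the rule that would have done best in the last epoch, within a radius that is halved each time. We may now keep that radius fixed.

**Proposition 1** *In a game of size $D$, each of the following opponents has pace at most $D\eta$.*

*(i) Any adaptive opponent of speed $\eta$, if the game is recurrent.*

*(ii) Any opponent that changes its rule only at the states just visited, by at most $\eta$ at each.*

*(iii) An opponent that runs projected gradient ascent on $\nu$ against $\pi_t$, with constant step $\eta$ and with its own payoffs normalized as in Definition 1.*

**Proof:** In (i), $q_t(s)\ge1/D$. Case (ii) is immediate. In (iii), the gradient at $s$ is $q_t(s)$ times a vector in $[0,1]^B$. Euclidean projection is nonexpansive, so the step has $\ell_1$ length at most $B\eta q_t(s)$. ∎

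Case (ii) includes policy hill-climbing [5] with constant rates and updates between episodes. When actions are seen and $\eta\le D^{-8/\alpha}$, Theorem 2 applies to all three cases.

## 5. Lower Bounds

### 5.1. Parity Games

A *parity game* has $d$ stages and a running sign $y$, initially $+1$. At stage $h$ the learner chooses an action $a$. The sign is multiplied by *coin* $(h,a)$, a $\pm1$ variable whose mean the opponent controls. Then, with probability $1/(2d)$, nature replaces $y$ by a fair sign. At the end the learner loses $(1-y)/4$.

A fixed action sequence whose coins have means $u_1,\dots,u_d$ has

$$Ey=\zeta\prod_hu_h,\qquad\zeta=\Big(1-\frac1{2d}\Big)^d\ge\frac12.$$

There are two forms of the game.

- In the *turn-based* form, the learner moves from $(h,y)$ to $(h,y,a)$, where the opponent tosses that one coin. Actions are seen. Every state can be reached with probability at least $1/(4d)$.
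- In the *simultaneous* form, the states are $(h,y)$, and the opponent tosses all coins of the stage independently as one hidden action. Every state is always visited with probability at least $1/(4d)$.

In both forms we show the learner the coins that are used and nature's moves, which can only help it. The opponent's action is constant wherever it has no effect.

Each construction has a secret action sequence $x$ and a null world $0$ that does not depend on $x$. We average over uniform $x$. An opponent randomized in advance yields a fixed oblivious opponent by averaging.

**Lemma 5** *Divide the observations into segments. Suppose that the likelihood ratio of world $x$ to world $0$ for segment $i$, given the earlier segments, is $1+Z_i$ with $|Z_i|\le1/2$. Then the total variation distance between the worlds is at most $(\frac12E_0\sum_iZ_i^2)^{1/2}$.*

**Proof:** Each $Z_i$ has conditional mean zero in world $0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. Apply the chain rule for relative entropy and Pinsker's inequality. ∎

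### 5.2. An Opponent That Covers Its Tracks

**Theorem 4** *For all $\eta$ and $K$ there is a game of size $O(\log K)$ in which every learner has regret at least $\Omega(\eta^2K/\log^2K)-1$ against some adaptive opponent of speed $\eta$. The game can be taken communicating with seen actions, or recurrent with hidden actions.*

**Proof:** Put

$$d=1+\lceil3\log_2K\rceil,\quad\epsilon=\eta/2,\quad m=\lceil3d/\epsilon\rceil,\quad\delta=1/m,\quad L=\lceil2/\epsilon\rceil.$$

Use either form of the parity game, with actions $0$, $1$ and $*$. Actions $0$ and $1$ each carry a fee $G=\delta/(64d)$. Action $*$ is free and uses a fair sign from nature in place of a coin. An episode is *quiet* if the learner plays only $*$. It *follows* $x\in\{0,1\}^{d-1}$ if its first $d-1$ actions are $x$.

*The opponent.* A *configuration* $j$ assigns to each coin $(h,a)$ with $h<d$ an independent uniform position

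$$j_{h,a}\in\{\pm\tfrac12,\pm\tfrac32,\dots,\pm(m-\tfrac12)\}.$$

Position $i$ represents the mean $u(i)$, which is $\epsilon i$ clipped to $[-1,1]$. Thus $|u|=1$ with probability at least $1-1/(2d)$. When *armed* with $j$, the opponent uses these means, and gives both coins of stage $d$ the mean

$$\delta\tau,\qquad\tau=\prod_{h<d}\operatorname{sign}j_{h,x_h}.$$

The opponent starts armed. After every episode that is not quiet, it does the following.

1. If it was armed and the episode did not follow $x$, it shifts one position by at most $1$, as described below.
2. It draws a fresh configuration, discarding any earlier target.
3. Starting from the resulting current means, it moves linearly to the new means in $L$ steps. During these $L$ episodes the coins of stage $d$ are fair. It then becomes armed.

Each mean changes by at most $\epsilon$ per episode, so the speed is at most $\eta$ in both forms. World $0$ is the same, except that the coins of stage $d$ are always fair and there is no shift.

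*The shift.* At the start of an armed episode, $j$ is uniform and independent of the learner's observations, since all episodes after it was drawn were quiet. Let $\omega$ be the record of this episode. Let $b$ be the opponent's coin used at stage $d$, with $b=0$ if none was used. Given the past,

$$P_x(j,\omega)=P_0(j,\omega)\,(1+\delta\tau b).$$

Suppose that $\omega$ does not follow $x$, and first departs from it at stage $h<d$. Coin $(h,x_h)$ was not used, so $P_0(j,\omega)$ does not depend on its position $i$. Fix $\omega$ and all other positions. The measure of $i$ in world $x$ is then its uniform measure in world $0$ multiplied by $1+\sigma\delta\operatorname{sign}i$. Here $\sigma\in\{-1,0,1\}$ is known to the opponent.

If $\sigma=0$, there is no shift. If $\sigma=1$, the opponent moves $i$ to $i-1$ with probability

$$\frac{F(i)}{1+\delta\operatorname{sign}i},\qquad F(i)=\delta\big(m-|i-\tfrac12|\big).$$

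This is a probability, because $F(i)\le1$ for $i>0$ and $F(i)\le1-\delta$ for $i<0$. It vanishes at the lowest position. After the shift, the relative mass at $i$ is

$$1+\delta\operatorname{sign}i-F(i)+F(i+1)=1.$$

The case $\sigma=-1$ is symmetric.

The record and the shifted configuration therefore have exactly their joint probability in world $0$. By induction, every history in which no episode follows $x$ has the same probability in both worlds. Averaged over $x$, the total variation distance between the learner's observations is at most $K2^{1-d}\le K^{-2}$.

*The regret.* Let $T$ be the expected number of episodes that are not quiet in world $0$. There the learner's expected loss is at least $K/4+GT$. Passing to world $x$ and averaging changes the expected loss and the expected count by at most $1/K$ each. Up to a total error of $1$, we may therefore use these values below.

Always playing $*$ has loss $K/4$. So if $T\ge K/(2L)$, the regret is at least $GK/(2L)$.

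If $T<K/(2L)$, at least $K-LT\ge K/2$ episodes are armed in expectation. Consider the policy that plays $x$ and then $0$. In an armed episode it has

$$Ey=\zeta\delta\,E\prod_{h<d}|u(j_{h,x_h})|\ge\delta/4.$$

Its expected total loss is at most $K/4+dGK-\delta K/32=K/4-\delta K/64$.

In both cases the regret is at least $\delta K/(128dL)-1$, which is the stated bound. ∎

### 5.3. Oblivious Opponents

**Theorem 5** *Let $K\ge4/\eta$. There are games of size $O(\log K)$, with seen actions, in which every learner has regret $\Omega(\eta^3K^\beta)$ against some oblivious opponent of speed $\eta$. One may take $\beta=2/3$ with a communicating game, and $\beta=1$ with an arbitrary game.*

**Proof:** Take the turn-based parity game with two actions and $d=1+\lceil3\log_2K\rceil$, and put a gate before it. The learner may *leave*, or *wait* and enter only if the opponent opens the gate. Not entering leads along a separate path to a final loss of $1/4$. For $\beta=2/3$, the learner may also *force* entry for a fee of $1/2$. This makes the game communicating.

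Put $L=\lceil1/\eta\rceil$ and $\delta=\eta K^{\beta-1}/100$. There are $m=\lfloor K/(2L)\rfloor\ge\eta K/8$ epochs of $2L$ episodes each. Each epoch has fresh fair signs $\sigma_{h,a}$ for $h<d$. In its episode $i=0,\dots,2L-1$, coin $(h,a)$ has mean $(1-|i-L|/L)\sigma_{h,a}$.

In the *middle* episode $i=L$, the gate opens with probability $\eta/2$, and the coins of stage $d$ have mean $\delta\tau$, where $\tau=\prod_{h<d}\sigma_{h,x_h}$. At all other times the gate is closed and those coins are fair. After the last epoch all coins are fair. The speed is at most $\eta$. In world $0$ the coins of stage $d$ are always fair.

The policy that waits and then follows $x$ has expected loss at most $K/4-m\eta\delta/16$.

Let $F$ count the epochs in which the learner forces entry. Let $N_x$ count the middle episodes in which it enters and follows $x$. Unless it has forced entry in the current epoch or has followed $x$, one factor of $\tau$ is unobserved, so the last coin is conditionally fair. The learner's expected loss is thus at least

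$$\frac K4+E_x\Big[\frac F2-\frac\delta4(F+N_x)\Big]\ge\frac K4-\frac\delta4E_x\big[N_x\mathbf 1\{F<\delta K\}\big].\tag{3}$$

Stop the observations at the end of the first epoch after which $F\ge\delta K$. The last random variable in (3) is determined by the stopped observations and lies in $[0,m]$.

The likelihood ratio of an epoch is $1+Z$, where $Z=\delta b\,E_0[\tau\mid\text{record of the epoch}]$. Here $b$ is the last coin of the middle episode, or $0$ if there was no entry. So $|Z|\le\delta$, and $Z=0$ unless the epoch is counted by $F$ or $N_x$.

The average of $E_0N_x$ over $x$ is at most $mK^{-3}\le1$. The average of $E_0\sum Z^2$ up to the stopping time is therefore at most $\delta^2(\delta K+2)$ when forcing is allowed, and at most $\delta^2$ otherwise. Both are at most $3\eta^2/10^4$. By Lemma 5 and Jensen's inequality, the average total variation distance is at most $\eta/80$. The average regret is at least

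$$\frac{m\eta\delta}{16}-\frac{m\delta}4\Big(K^{-3}+\frac\eta{80}\Big)\ge\frac{m\eta\delta}{20}=\Omega(\eta^3K^\beta).\qquad∎$$

### 5.4. The Speed Needed in Recurrent Games

**Theorem 6** *If $\beta$ is attainable with constant $c$ in recurrent games against oblivious opponents with seen actions, then $\beta\ge\frac12+\frac1{2+12c}$.*

**Proof:** Take the turn-based parity game with $d\ge3$ stages and $d$ actions. At each stage, with probability $1/(2d)$, nature replaces the learner's action by a uniform one. This game is recurrent of size $D=8d^3$. Put $\eta=D^{-c}$ and $K=\lceil(4d/\eta^2)^d\rceil$. Define $\delta$ by $\delta^d=\sqrt{d^d/K}/16$, so that $\delta\le\eta/2$.

The secret is now $x\in\{1,\dots,d\}^d$. In each episode, coin $(h,a)$ has mean $\delta\sigma_{h,a}$, where the signs are fresh and uniform subject to $\prod_h\sigma_{h,x_h}=1$. The speed is at most $\eta$. In world $0$ all coins are fair.

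An episode with coin outcomes $b_1,\dots,b_d$ has likelihood ratio $1+Z$. Here $Z=\delta^d\prod_hb_h$ if the executed actions are $x$, and $Z=0$ otherwise. Let $N_x$ count the episodes whose executed actions are $x$.

Always choosing $x$ gives $Ey\ge\delta^d/4$ in each episode. The learner's sum of $Ey$ is at most $\delta^dE_xN_x$. By Lemma 5, the average of $E_xN_x$ over $x$ is at most

$$Kd^{-d}+K\sqrt{\delta^{2d}Kd^{-d}/2}\le K/8.$$

Hence the regret is at least $\delta^dK/32=\sqrt{d^dK}/512$ for some opponent.

As $d\to\infty$, we have $\ln K=(1+6c+o(1))\,d\ln d$. Thus $d^{d/2}=K^{1/(2+12c)-o(1)}$, while $D^c=K^{o(1)}$. ∎

**Proof of Theorem 1:** Theorem 2 with Proposition 1(i), and Theorem 3, give the entries $1/2$ and $2/3$ as upper bounds, with $c=O(1/\alpha)$. The bound $\mathrm{Reg}\le K$ gives the others.

For the lower bounds, fix $c$ and take $\eta=D^{-c}$ in Theorems 4 and 5. Since $D=O(\log K)$, both $D^c$ and $1/\eta$ are $K^{o(1)}$. This gives the entries $2/3$ and $1$. Theorem 6 gives the entries $1/2$ and the bound $c\ge(1/\alpha-2)/12$. Lower bounds persist when actions are hidden or when the class of games or opponents is enlarged, which covers the remaining cases. ∎

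## 6. Criteria for a Moving Target: a Discussion

At a fixed speed, one cannot demand a best response in every episode. In matching pennies, let the opponent's coin have mean $\pm\eta/2$, with a fresh random sign each time. Every learner then loses $\eta/4$ per episode relative to the current best response.

The benchmark may nevertheless move. In Theorem 2, run the weights over all sequences of policies with at most $m$ switches, giving each sequence the features of its current policy. The logarithm of the number of sequences is at most $\Lambda=(m+1)(D+\ln K)$. With $\lambda=\sqrt{\Lambda/(RK)}$, the same proof gives regret

$$O\big(D\sqrt\Lambda\,K^{1/2+\alpha}+D^{6/\alpha}\big)$$

against the best such sequence.

Our criterion compares the learner with policies played against the rules that the opponent actually used. It gives no credit for steering the opponent toward different rules. Our games are also episodic, whereas those of [16] are discounted and continuing.

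## 7. Conclusions and Future Work

We determined the regret exponent against opponents of fixed, inverse-polynomial speed in recurrent, communicating and arbitrary episodic games. A model of fixed accuracy suffices for vanishing average regret. The exponent is $1/2$ when that model can be kept current for free, and $2/3$ when inspections must be paid for. It is $1$ when inspection is impossible or when the opponent can react to it.

Three questions remain. The first is computational: NSDP-learner keeps a weight for every policy, and the parity reductions of [1, 11] suggest that efficient versions will need further structure. The second is the exact dependence on $\eta$ and $D$, whose powers we did not optimize. The third is self-play. NSDP-learner mixes over whole policies, so it does not itself belong to the classes of opponents treated here.
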